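# A Direct Proof of the Greedy Guarantee for Product Cross-sell through Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *Budgeted Influence Maximization with Cross-sell of Products (B-IMCP)*, a company spends a budget $B$ on free samples whose costs lie between $c_m$ and $c_M$. The main theorem of Narayanam and Nanavati [1] states that choosing samples greedily by gain per unit cost earns at least $\frac{Bc_m}{B(c_M+c_m)+c_Mc_m}$ times the optimal revenue. We give a short, self-contained proof of the larger factor $\frac{c_m}{c_M+c_m}$, without matroid theory or $p$-systems. Products costing more than $B$ are discarded in advance, and two points of the statement are made precise: (i) revenue is given by the formulas of [1], in which the spread of a product depends only on its own seeds; and (ii) the algorithm and the optimum range over the same feasible sets, with or without the per-node limit in the pseudocode of [1]. Examples show that the original statement is false if either point is dropped.

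**Keywords** Social networks, influence maximization, cross-sell, budget constraint, greedy algorithm, submodularity.

## 1 Introduction

A viral marketing campaign gives a product to a few members of a social network and relies on them to persuade others. Selecting these members is the *influence maximization problem* [2]. The B-IMCP problem [1] adds three features:

- *Cross-sell:* there are two families of products, $P_1$ and $P_2$, and a purchase in the first creates demand in the second.
- *Costs and benefits:* each product has its own cost per sample and benefit per buyer.
- *Budget:* the samples may cost at most $B$ in total.

Theorem 1 of [1] gives an approximation guarantee for the natural greedy algorithm. We prove it again by a shorter route. Our contributions are as follows.

**(A) Modeling Aspects.** The statement in [1] can be read in more than one way, and some readings are false.

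First, the pseudocode gives a node at most one sample from each family, whereas the analysis imposes only the budget. We prove the theorem under both conventions. It fails if the limit binds the algorithm but not the optimum (Example 2).

Second, the revenue formulas of [1] make the spread of each product a function of its own seeds, and we use these formulas. The informal description of cross-sell suggests that the spread in $P_2$ should also depend on the seeds in $P_1$. For that objective the theorem fails (Example 3).

**(B) Algorithmic Aspects.** Under the conventions in (A), and after products costing more than $B$ are discarded, the greedy algorithm has approximation factor

$$\frac{c_m}{c_M+c_m}\;>\;\frac{Bc_m}{B(c_M+c_m)+c_Mc_m}.$$

The proof applies to every monotone submodular objective that vanishes on the empty set.

### 1.1 Novelty of This Paper

The only earlier argument we know for the theorem is the one in [1]. It argues in four cases that the feasible sets form a $p$-system, and then invokes the general $1/(p+1)$ theorem for the greedy algorithm [3]. Both steps have gaps. The stated value of $p$ is too small (Example 1), and the cited theorem concerns selection by gain rather than by gain per unit cost.

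We replace both steps with a single sum. The idea is to compare the optimum with the greedy set just *before* the last round in which every product is affordable. The gain of that round then pays for the part of the budget that the rest of the count misses. This also removes the term $c_Mc_m$ from the guarantee.

## 2 Relevant Work

We arrange the closest work in three groups.

*Influence Maximization and Cross-sell:* Kempe, Kleinberg and Tardos [2] proved that the linear threshold spread is submodular. Lemma 1 is their live-edge argument, included for completeness. Lu, Chen and Lakshmanan [4] showed in another model that complementary products can destroy submodularity, which is the effect behind Example 3. A journal version of [1] treats more general cross-sell relations [5]. We have not examined its proofs, and our comments concern [1] only.

*Greedy Algorithms under One Constraint:* Bounding the optimum by a sum of marginal gains goes back to Nemhauser, Wolsey and Fisher [6]. Charging an optimal element to the greedy element that blocks it comes from Fisher, Nemhauser and Wolsey [7]. Selection by gain per unit cost was analyzed by Wolsey [8] and by Khuller, Moss and Naor [9]. Following the run only while the expensive items still fit is also a known device; see Feldman, Nutov and Shoham [10] and Baliga, Xie and Byju [11]. We use all of these ideas.

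*Greedy Algorithms under Combined Constraints:* Sarpatwar, Schieber and Shachnai [12] combine a blocking charge with a budget charge, as we do. They obtain the factor $(1-e^{-2})/2$ for a different algorithm, which uses guessing and swaps. Du et al. [13] treat several products using density thresholds. Aslay et al. [14] analyze selection by gain per unit cost with one budget per advertiser. For additive costs their bound reads $c_m/(Rc_M+c_m)$, where $R$ is the largest size of a feasible set. We have not found the factor $c_m/(c_M+c_m)$ for this algorithm in earlier work.

## 3 The Model for the B-IMCP Problem

### 3.1 The Diffusion Model

Let $G=(V,E)$ be a directed graph on $n\ge1$ nodes with weights $w_{uv}\ge0$, where $w_{uv}=0$ for non-edges. Write $w_v(A)=\sum_{u\in A}w_{uv}$, and assume $w_v(V)\le1$. Two random subgraphs are used in [1]:

- In $G'$, each node $v$ independently keeps at most one incoming edge, choosing $(u,v)$ with probability $w_{uv}$.
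- In $G''$, each edge $(u,v)$ of $G'$ is independently retained with probability $w_{uv}$.

For a subgraph $L$, let $R_L(A)$ be the set of nodes reachable from $A$, including $A$ itself.

A product in $P_1$ spreads by the linear threshold rule. Each node draws an independent uniform threshold $\theta_v\in(0,1]$. Starting from the seeds $A_0=A$, put

$$A_j=A_{j-1}\cup\{v: w_v(A_{j-1})\ge\theta_v\}.$$

The process is stable by step $n$, and its spread is $\Gamma(A)=\mathbb E|A_n|$.

For a product in $P_2$, equations (2) and (3) of [1] give the spread as $\Delta(A)=\mathbb E|R_{G''}(A)|$. We take this as the definition of $\Delta$.

### 3.2 The B-IMCP Problem

Regard $P_1$ and $P_2$ as disjoint finite sets. Product $q$ has cost $c_q>0$ and benefit $b_q\ge0$. Let $c_m$ and $c_M$ be the smallest and largest costs.

A product costing more than $B$ can never be used, so we discard it. If no product remains, there is nothing to prove. Otherwise $c_m$ is unchanged and $c_M$ does not increase, so our guarantee can only improve. We therefore assume $c_M\le B$.

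A *seed* is a pair $x=(v,q)$ in $U=V\times(P_1\cup P_2)$, with cost $c(x)=c_q$. For $S\subseteq U$, put $c(S)=\sum_{x\in S}c(x)$ and $S^q=\{v:(v,q)\in S\}$. The revenue, as in equation (1) of [1], is

$$\sigma(S)=\sum_{q\in P_1}b_q\,\Gamma(S^q)+\sum_{q\in P_2}b_q\,\Delta(S^q).\tag{1}$$

To treat both feasibility conventions at once, partition $U$ into nonempty *slots*. Call $S$ *feasible* if $c(S)\le B$ and $S$ has at most one seed in each slot. The two conventions are:

- **(F1)** Every seed is its own slot. Only the budget matters, as in Section 4.1 of [1].
- **(F2)** The slots are the nonempty sets among $\{v\}\times P_1$ and $\{v\}\times P_2$, for $v\in V$. This is the limit in lines 3 and 4 of the pseudocode of [1].

The problem is to maximize $\sigma$ over the feasible sets.

### 3.3 Properties of the Model

Write $\sigma(x\mid S)=\sigma(S\cup\{x\})-\sigma(S)$.

**Lemma 1.** *The revenue (1) satisfies*

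$$\sigma(\emptyset)=0,\qquad 0\le\sigma(x\mid T)\le\sigma(x\mid S)\quad\text{for all }x\in U\text{ and }S\subseteq T\subseteq U.\tag{2}$$

*Proof.* We first check that $\Gamma(A)=\mathbb E|R_{G'}(A)|$. Fix a chain $A=A_0\subseteq\dots\subseteq A_n$, and put $A_{-1}=\emptyset$. The threshold process follows this chain exactly when

- $w_v(A_{j-2})<\theta_v\le w_v(A_{j-1})$ for each $v\in A_j\setminus A_{j-1}$, $1\le j\le n$; and
- $\theta_v>w_v(A_{n-1})$ for each $v\notin A_n$.

Breadth-first search from $A$ in $G'$ follows the chain exactly when each node of the first kind keeps an edge from $A_{j-1}\setminus A_{j-2}$, and no node of the second kind keeps an edge from $A_{n-1}$. These conditions have the same probabilities node by node, and the nodes are independent. Hence the two processes have the same law.

Now let $L=G'$ if $q\in P_1$, and $L=G''$ if $q\in P_2$. Then

$$\sigma\big((v,q)\mid S\big)=b_q\,\mathbb E\,\big|R_L(\{v\})\setminus R_L(S^q)\big|,$$

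which is nonnegative and does not increase as $S$ grows. Finally, $R_L(\emptyset)=\emptyset$ gives $\sigma(\emptyset)=0$. ∎

## 4 Greedy Approximation Algorithm for the B-IMCP Problem

Call a slot *free* if the current set has no seed in it. The algorithm of [1] finds the best ratio of gain to cost in each family and takes the better of the two. It therefore maximizes this ratio over all seeds in free slots. As in the theorem of [1], values of $\sigma$ are exact. Ties are broken arbitrarily.

---

**Algorithm 1** Greedy selection of seeds

1. Set $S\leftarrow\emptyset$.
2. While some slot is free and $B-c(S)\ge c_M$: among the seeds $x$ in free slots, add to $S$ one that maximizes $\sigma(x\mid S)/c(x)$.
3. Add zero or more further seeds, keeping $S$ feasible, and return $S$.

---

Every product is affordable during step 2, so these rounds are the opening rounds of the algorithm of [1]. That algorithm does not specify how to finish when its preferred seed is too expensive. Step 3 covers all of its later rounds, whether it stops at such a seed or skips it.

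### 4.1 Analysis of Algorithm 1

Lemma 3 of [1] asserts that the sizes of maximal feasible sets differ by a factor of at most $c_M(1/c_m+1/B)$. The next example shows why we cannot use it.

*Example 1.* Take two nodes, $B=8$, and one product in each family, with costs 4 and 5. The two seeds of cost 4 form a maximal feasible set, and so does a single seed of cost 5. The ratio of their sizes is $2$, while the asserted bound is $15/8$.

We compare revenues directly instead.

**Theorem 1.** *Let $U$ be a nonempty finite set partitioned into slots, with costs in $[c_m,c_M]$, where $0<c_m\le c_M\le B$. Let $\sigma$ satisfy (2). Then the output $S$ of Algorithm 1 satisfies*

$$\sigma(S)\ge\frac{c_m}{c_M+c_m}\,\sigma(O)\qquad\text{for every feasible set }O.$$

*Proof.* Let step 2 choose $s_1,\dots,s_k$, where $k\ge1$ because $c_M\le B$. Put

$$S_i=\{s_1,\dots,s_i\},\qquad d_i=\frac{\sigma(s_i\mid S_{i-1})}{c(s_i)},\qquad T=S_{k-1}.$$

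When step 2 ends, either $B<c(S_k)+c_M$, or no slot is free and hence $|O|\le k$. In both cases

$$c(O)\le c(s_k)+k\,c_M.\tag{3}$$

If the slot of $x$ is free at the start of round $i\le k$, then (2) and the greedy rule give

$$\sigma(x\mid T)\le\sigma(x\mid S_{i-1})\le c(x)\,d_i.$$

Taking $x=s_k$ shows that $0\le d_k\le d_i$. So for every such $x$ and $i$,

$$\sigma(x\mid T)\le c(x)\,d_k+c_M(d_i-d_k).\tag{4}$$

Apply (4) to each $x\in O$, with $i$ the round of step 2 that fills its slot, or with $i=k$ if there is no such round. Each $i<k$ is used at most once, since $O$ has at most one seed per slot. For $i=k$ the last term of (4) vanishes. Therefore

$$\begin{aligned}
\sigma(O)\le\sigma(T\cup O)&\le\sigma(T)+\sum_{x\in O}\sigma(x\mid T)&&\text{by (2)}\\
&\le\sigma(T)+c(O)\,d_k+c_M\sum_{i=1}^k(d_i-d_k)&&\text{by (4)}\\
&\le\sigma(T)+c(s_k)\,d_k+c_M\sum_{i=1}^k d_i&&\text{by (3).}
\end{aligned}$$

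The first two terms add up to $\sigma(S_k)$. Also $c_m\sum_i d_i\le\sum_i c(s_i)d_i=\sigma(S_k)$. Hence $\sigma(O)\le(1+c_M/c_m)\,\sigma(S_k)$, and $\sigma(S_k)\le\sigma(S)$ by (2). ∎

**Corollary 1** (Theorem 1 of [1]). *For the B-IMCP problem of Section 3.2, under either (F1) or (F2), the greedy algorithm earns at least $\frac{Bc_m}{B(c_M+c_m)+c_Mc_m}$ times the optimal revenue under the same convention.*

*Proof.* Lemma 1 allows us to apply Theorem 1, and

$$\frac{c_m}{c_M+c_m}>\frac{c_m}{c_M+c_m+c_Mc_m/B}=\frac{Bc_m}{B(c_M+c_m)+c_Mc_m}.\qquad∎$$

We add three observations, none of which is needed for the proof.

(i) The factor in Theorem 1 does not involve $B$. For unit costs it is $1/2$, compared with $B/(2B+1)$ in [1]. Costs may also vary from node to node.

(ii) The factor is best possible in the generality of Theorem 1. Let $x$ and $y$ share a slot, and let $z$ have its own. Put $c(x)=c(z)=c_m$, $c(y)=c_M$ and $B=c_m+c_M$. A set earns $c_m$ if it meets $\{x,z\}$, plus $c_M$ if it contains $y$. The algorithm may take $x$ and then $z$, earning $c_m$, whereas $\{y,z\}$ earns $c_m+c_M$.

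(iii) Neither convention from Section 1(A) can be dropped, even for the smaller factor of [1]. The next two examples show this. In both, a *star* has edges of weight 1 from its center to its leaves.

*Example 2 (a limit on the algorithm alone).* Take a star on 10 nodes, six products in each family, unit costs and benefits, and $B=6$. Under (F2) the algorithm seeds the center once for each family. Its other four seeds gain at most 1 each, so it earns at most 24. Under (F1), giving the center six products earns 60. The ratio is at most $2/5$, below the claimed $6/13$.

*Example 3 (spread in $P_2$ depending on the seeds in $P_1$).* Replace (1) by the revenue of the coupled process described informally in [1]. There a non-seed node can buy a product of $P_2$ only after acquiring its partner in $P_1$ during the campaign. It then has a threshold uniform on $[0,a]$, and we take $0<a<1$.

Take two disjoint stars on $N\ge10$ nodes each, unit costs, and $B=2$. Let $P_1=\{q,r\}$, with partners $q',r'$ and benefits $b_q=2$, $b_r=b_{q'}=1$, $b_{r'}=N$.

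In each of the two rounds, giving $q$ to an unused center gains $2N$, and every other choice gains at most $N$. In particular, $r'$ cannot spread because nobody owns $r$. The algorithm thus earns $4N$. Giving $r$ and $r'$ to one center is feasible under both conventions and earns $N+N^2$. The ratio $4/(N+1)$ is below the claimed $2/5$ and tends to zero.

## 5 Conclusions and Future Work

For the revenue (1), with the same feasible sets for the algorithm and the optimum and with unaffordable products discarded, the guarantee of [1] follows by summing inequality (4). The resulting factor $c_m/(c_M+c_m)$ is strictly larger than the original one.

Two questions remain. Our tight example is an abstract submodular function, so the special form of (1) may allow a better factor. Also, the coupled process of Example 3 calls for a different algorithm, perhaps one that seeds a product together with its partner.
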